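# Sharp Convergence Rates of Conjugate-Gradient-like Adam with Unbounded Conjugate Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** CG-like-Adam, proposed by Tian, Xu, Zhang and Li, feeds a damped conjugate gradient direction into both moment estimates of Adam. Its convergence proof needs bounded gradients and bounded conjugate coefficients, although the five classical coefficient formulae are unbounded under noise. We prove a non-convex convergence bound that needs neither condition. For bounded noise with a bounded density, we then determine the exact worst-case almost sure exponent of each formula. With learning rate $\alpha t^{-b}$, $b\in[\frac12,1)$, and damping $t^{-a}$, $a\ge\frac14$, it equals $\min\{1-b,\,1+a-b-1/q\}$ when this number is positive. Here $q$ is the dimension for Fletcher–Reeves and Polak–Ribière–Polyak, $1$ for Hestenes–Stiefel and Dai–Yuan, and $\frac12$ for Hager–Zhang. When the number is negative, the algorithm can stall almost surely. We also obtain rates without a logarithmic factor, including one for constant learning rates.

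## 1. Introduction

Deep neural networks are commonly trained by stochastic gradient methods with momentum and adaptive learning rates, above all Adam [2]. Reddi et al. [3] showed that Adam can fail to converge and proposed AMSGrad, which keeps the running maximum of the second-order moment estimate. Chen et al. [4] and Zhou et al. [5] analysed such methods on non-convex problems with bounded gradients. That bound was later removed for AdaGrad-Norm and Adam, see for example [6, 7]. Heavy-tailed noise remains an obstacle for adaptive methods [9, 10]. In particular, Yang et al. [8] showed that unbounded noise can inflate the running maximum and slow down AMSGrad-Norm.

Another line of work replaces the gradient by a conjugate gradient direction. Kobayashi and Iiduka [12] proposed CoBA and bounded its convex regret, assuming bounded conjugate coefficients $\gamma_t$. Sato et al. [13] treated constant and diminishing learning rates. They assume bounded iterates and coefficients in $[0,\frac12]$, and their criterion is $\mathbb E\langle x_t-x,\nabla f(x_t)\rangle$. Tian et al. [1] proposed CG-like-Adam, with direction $d_t=g_t-\gamma_tt^{-a}d_{t-1}$ and $a\ge\frac12$. For bounded gradients and $\alpha_t=\alpha t^{-b}$, $b\in[\frac12,1)$, their analysis concludes that

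$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O\big(T^{b-1}\ln T\big).\tag{1}$$

They leave the constant learning rate open. The conjugate term can also be regarded as a bias. For AMSGrad with bounded biased gradients, Surendran et al. [14] showed that a bias of order $t^{-1/4}$ preserves the rate $\ln T/\sqrt T$.

The proof of (1) uses $|\gamma_t|\le\bar\gamma$ [1, Lemma 3], a condition absent from the statement. However, each of the five formulae used in [1] divides by a random quantity that can be arbitrarily small. A single large coefficient then stays in the running maximum forever. To our knowledge, no earlier analysis covers this situation. Our contributions are as follows.

(i) We prove a pathwise bound for arbitrary conjugate coefficients, without bounded gradients and without monotonicity conditions on the momentum schedule (Theorem 3.1).

(ii) We prove convergence rates for the five formulae without clipping or restarts (Theorem 3.2). One fixed problem attains all the almost sure exponents (Theorem 3.3). It also shows that (1) can fail without the bound on $\gamma_t$.

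(iii) We remove the logarithm in (1) for $b>\frac12$ and prove the rate $O(1/(\alpha T)+\alpha)$ for a constant learning rate $\alpha$. This holds for bounded coefficients, and in probability for all five formulae under sufficient damping (Corollary 3.1).

Our proofs borrow the shifted iterate and the lagged preconditioner from [4, 5, 1]. They use an exponential supermartingale as in [15], and control the gradient by the function gap as in [6, 7]. The slowdown mechanism is that of [8, 9]. In our setting, however, the noise is bounded and the algorithm produces the heavy tails itself.

## 2. Preliminaries

### 2.1 Notation

The dimension is $n$, $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first basis vector, and $x_{t,i}$ is the $i$-th coordinate of $x_t$. Squares and maxima of vectors are coordinatewise, and $p_+=\max\{p,0\}$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history $\mathcal F_t$ up to the end of step $t$.

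The letters $C,c$ denote positive constants that may change between lines. They may depend on $n$, $f(x_1)-\inf f$, $a,\lambda,\beta_2,\epsilon$, the constants in the assumptions, and the moment orders in use. In Theorem 3.1 and Corollary 3.1 they depend on the learning rates only through the stated bounds $\bar\alpha,\bar A$.

The notation $X_T\le T^{p+o(1)}$ means $X_T=O(T^{p+\nu})$ for every $\nu>0$, and lower bounds are read likewise. In almost sure (a.s.) statements the implied constant may be random.

### 2.2 Stochastic Optimization and Stationary Point

We minimize a possibly non-convex $f:\mathbb R^n\to\mathbb R$ using noisy gradients $g_t$, and write $\nabla_t=\nabla f(x_t)$. Our upper bounds concern averages of $\|\nabla_t\|^2$, and our lower bounds concern $\min_{t\le T}\|\nabla_t\|^2$. In expectation, both therefore apply to the criterion in (1).

### 2.3 Vanilla Conjugate Gradient

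Let $y_t=g_t-g_{t-1}$ and $\lambda>\frac14$. The five classical formulae (see [11]) are

$$\gamma_t^{\rm FR}=\frac{\|g_t\|^2}{\|g_{t-1}\|^2},\quad \gamma_t^{\rm PRP}=\frac{\langle g_t,y_t\rangle}{\|g_{t-1}\|^2},\quad \gamma_t^{\rm HS}=\frac{\langle g_t,y_t\rangle}{\langle d_{t-1},y_t\rangle},\quad \gamma_t^{\rm DY}=\frac{\|g_t\|^2}{\langle d_{t-1},y_t\rangle},$$

$$\gamma_t^{\rm HZ}=\gamma_t^{\rm HS}-\lambda\frac{\|y_t\|^2\langle g_t,d_{t-1}\rangle}{\langle d_{t-1},y_t\rangle^2}.$$

We assign each a *tail index*: $q=n$ for FR and PRP, $q=1$ for HS and DY, and $q=\frac12$ for HZ.

## 3. CG-like-Adam

### 3.1 The Algorithm

We study Algorithm 2 of [1] without modification.

> **Algorithm 1 (CG-like-Adam).** Fix $x_1$, $a>0$, $\beta_2\in(0,1)$ and $\epsilon>0$. Set $\gamma_1=0$ and $d_0=m_0=v_0=\hat v_0=0$. For $t=1,2,\dots$:
>
> 1. $u_t=\gamma_tt^{-a}d_{t-1}$ and $d_t=g_t-u_t$;
> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})d_t$;
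> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)d_t^2$ and $\hat v_t=\max\{\hat v_{t-1},\,v_t/(1-\beta_2^t)\}$;
> 4. $x_{t+1}=x_t-\alpha_tP_tm_t/(1-\beta_{11}^t)$.

Here $h_{t,i}=\sqrt{\hat v_{t,i}+\epsilon}$ and $P_t=\operatorname{diag}(1/h_{t,i})$ for $t\ge0$. The analysis in [1] takes $\epsilon=0$ and $|g_{1,i}|\ge c$. Our upper bounds cover that case too, because setting $\hat v_{0,i}=c^2$ leaves the iterates unchanged and makes $h_{0,i}$ positive.

### 3.2 Assumptions and Convergence Analysis

**A3.1.** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**A3.2.** $g_t=\nabla_t+\zeta_t$, where $\mathbb E_{t-1}\zeta_t=0$ and $\|\zeta_t\|\le\sigma$. Both $\zeta_t$ and $\gamma_t$ are $\mathcal F_t$-measurable.

**A3.3.** The schedules are deterministic, with $0<\alpha_{t+1}\le\alpha_t\le\bar\alpha$ and $0\le\beta_{1t}\le\bar\beta<1$.

**A3.4.** $n\ge2$, and given $\mathcal F_{t-1}$, the noise $\zeta_t$ has a density bounded by $K$.

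A3.4 is used only for the unclipped formulae, which need some non-degeneracy even to be defined. Pure finite-sum sampling does not satisfy it. Adding an independent perturbation, uniform on a small ball, enforces it.

We measure the conjugate term by its relative size $r_t=\|u_t\|/(1+\|g_t\|)$, and set

$$A_T=\sum_{t\le T}\alpha_t^2,\quad N_T=\sum_{t\le T}\alpha_t\min\{1,r_t^2\},\quad M_T=1+\max_{t\le T}r_t,\quad G_T=1+\max_{t\le T}\|\nabla_t\|.$$

**Theorem 3.1.** *Assume A3.1–A3.3. There is a random variable $Z\ge0$ with $\mathbb P(Z\ge z)\le e^{-z}$ such that, with $B_T=1+Z+A_T+N_T^2$, almost surely for all $T$,*

$$G_T^2\le CB_T,\qquad \sum_{t\le T}\alpha_t\|\nabla_t\|^2\le CM_TG_T\big[Z+A_T+G_T(1+N_T)\big]\le CM_TB_T^{3/2}.\tag{2}$$

*Proof.* See Appendix B.

The corresponding bound [1, Theorem 3.1] contains $\sum_t\alpha_t|\gamma_t|t^{-a}$. In $N_T$ the conjugate term is squared and truncated. The size of a very large coefficient matters only through $M_T$.

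For each of the five formulae, define

$$\kappa=(1/q-a)_+,\qquad \vartheta=1-b-\kappa.$$

**Theorem 3.2.** *Assume A3.1–A3.4 and use one of the five formulae. Let $a\ge\frac14$ and $\alpha_t=\alpha t^{-b}$ with $b\in[\frac12,1)$. If $\vartheta>0$, then*

$$\frac1T\sum_{t\le T}\|\nabla_t\|^2\le T^{-\vartheta+o(1)}\ \text{ a.s.},\qquad \frac1T\sum_{t\le T}\mathbb E\|\nabla_t\|^2\le T^{-\min\{q,1\}\vartheta+o(1)}.$$

*Proof.* See Appendix C.

For the lower bounds, take any $n\ge2$, let $x_1=0$, and let the $\zeta_t$ be independent and uniform on the ball of radius $4$. Define

$$f(x)=\varphi(\langle e_1,x\rangle),\qquad \varphi(\tau)=\int_\tau^\infty\frac{d\omega}{(3+|\omega|)\ln^2(3+|\omega|)}.\tag{3}$$

This problem satisfies A3.1, A3.2 and A3.4, with $\|\nabla_t\|\le1$ and $\|g_t\|\le5$.

**Theorem 3.3.** *Run Algorithm 1 on problem (3) with one of the five formulae. Assume A3.3, $a\ge\frac14$ and $\alpha_t=\alpha t^{-b}$ with $b\in[\frac12,1)$.*

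1. *If $\vartheta\ge0$, then $\min_{t\le T}\|\nabla_t\|^2\ge T^{-\vartheta-o(1)}$, both a.s. and in expectation.*
2. *If $\vartheta<0$, the algorithm stalls: $\inf_t\|\nabla_t\|>0$ a.s.*
3. *For HZ with $\vartheta>0$, we also have $\mathbb E\min_{t\le T}\|\nabla_t\|^2\ge cT^{-(1-b)/2}$.*

*Proof.* See Appendix D.

Together, the two theorems give the following exact worst-case exponents when $\vartheta>0$, and the following stalling regions.

| Formula | Almost sure exponent $\vartheta$ | Exponent in expectation | Stalls on (3) if |
|---|---|---|---|
| FR, PRP | $\min\{1,\,1+a-\frac1n\}-b$ | $\vartheta$ | $a<b-1+\frac1n$ |
| HS, DY | $\min\{1,\,a\}-b$ | $\vartheta$ | $a<b$ |
| HZ | $\min\{1,\,a-1\}-b$ | $\frac{1-b}2$ for $a\ge2$ | $a<1+b$ |

For HZ with $1+b<a<2$, we only locate the exponent in expectation between $\vartheta/2$ and $\min\{\vartheta,\frac{1-b}2\}$.

In the range $a\ge\frac12$ of [1], the exponent in (1) is thus always correct for FR and PRP. For HS and DY it is correct exactly when $a\ge1$, and for HZ it is never correct. With the value $a=1+10^{-5}$ used in [1], HZ stalls on (3) for every $b\in[\frac12,1)$.

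Stalling persists under the two remaining hypotheses of [1]. To ensure $|g_{1,i}|\ge c$, condition $\zeta_1$ on the symmetric event $\{|\zeta_{1,1}|\ge2,\ \min_i|\zeta_{1,i}|\ge1/n\}$, which has positive probability. To have a minimizer, note that the proof gives $\mathbb P(\sup_t|x_{t,1}|<R)\ge\frac12$ for some $R$. Altering $\varphi$ smoothly beyond $R$ so that it becomes constant leaves a stall with probability at least $\frac12$.

**Corollary 3.1.** *Assume A3.1–A3.3 and $a>\frac14$. Suppose that either $|\gamma_t|\le\bar\gamma$, in which case put $q=\infty$, or A3.4 holds and one of the five formulae is used with $aq>1$. If $A_T\le\bar A$, then for every $s\in(0,q)$,*

$$\mathbb E\Big(\sum_{t\le T}\alpha_t\|\nabla_t\|^2\Big)^s\le C.\tag{4}$$

*In particular, for bounded coefficients, FR and PRP,*

$$\min_{t\le T}\mathbb E\|\nabla_t\|^2\le C\cdot\begin{cases}T^{b-1},&\alpha_t=\alpha t^{-b},\ \frac12<b<1,\\ (1+\ln T)^p/\sqrt T,&\alpha_t=\alpha t^{-1/2}(1+\ln t)^{-p},\ p>\frac12,\\ \frac1{\alpha T}+\alpha,&\alpha_t\equiv\alpha.\end{cases}$$

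*The first two constants depend on the schedule, and the third is uniform in $\alpha\le\bar\alpha$. For HS, DY and HZ, the same bounds multiplied by $\delta^{-1/s}$ hold for $\min_{t\le T}\|\nabla_t\|^2$ with probability at least $1-\delta$.*

*Proof.* See Appendix E.

The second schedule improves on $\ln T/\sqrt T$ without knowledge of $T$. The third answers the constant learning rate question of [1], and gives $O(T^{-1/2})$ for $\alpha=\bar\alpha/\sqrt T$. Clipping any formula to $[-\bar\gamma,\bar\gamma]$ secures all three rates in expectation, without A3.4.

## 4. Conclusion

CG-like-Adam can be analysed without bounded gradients or bounded conjugate coefficients. Its five formulae then behave differently: the almost sure exponent reaches $1-b$ exactly when $a\ge1/q$. These are worst-case results with dimension-dependent constants, and we report no experiments. Whether the algorithm converges at $\vartheta=0$ remains open, as does the exact exponent in expectation for HZ with $1+b<a<2$.

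## Appendix A. Proof of Some Lemmas

A3.1–A3.3 are assumed throughout. Each $h_{t,i}$ is non-decreasing in $t$ and at least $c$.

**Lemma 1.** *For $j\le t$, we have $\|P_td_j\|\le C$, $\|P_tm_t\|\le C$ and $\|x_{t+1}-x_t\|\le C\alpha_t$. There is a constant $Y$ with $\|y_t\|\le Y$ for all $t\ge2$. If $h_{t,i}>h_{t-1,i}$, then $h_{t,i}\le\sqrt\epsilon+|d_{t,i}|$.*

*Proof.* We have $(1-\beta_2)d_{j,i}^2\le v_{j,i}\le\hat v_{t,i}$. Moreover, $m_t$ is a combination of $d_1,\dots,d_t$ with non-negative weights of sum at most one. This proves the first three bounds, and then $\|y_t\|\le2\sigma+L\|x_t-x_{t-1}\|\le Y$.

The number $v_{t,i}/(1-\beta_2^t)$ equals $d_{1,i}^2$ for $t=1$. For $t\ge2$ it is a convex combination of $d_{t,i}^2$ and $v_{t-1,i}/(1-\beta_2^{t-1})\le\hat v_{t-1,i}$. So if it exceeds $\hat v_{t-1,i}$, it is at most $d_{t,i}^2$. ∎

**Lemma 2.** *There are deterministic $\eta_t\in[0,C\alpha_t]$ and $w_t\in[c\alpha_t,C\alpha_t]$ such that $z_t=x_t-\eta_tP_{t-1}m_{t-1}$ satisfies*

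$$z_{t+1}-z_t=-w_tP_td_t+\eta_t(P_{t-1}-P_t)m_{t-1}.\tag{5}$$

*Moreover, $z_1=x_1$ and $\|z_t-x_t\|+\|z_{t+1}-z_t\|\le C\alpha_t$.*

*Proof.* Put

$$\tilde\alpha_t=\frac{\alpha_t}{1-\beta_{11}^t},\qquad \eta_t=\sum_{j\ge t}\tilde\alpha_j\prod_{l=t}^j\beta_{1l},\qquad w_t=(1-\beta_{1t})(\tilde\alpha_t+\eta_{t+1}).$$

Then $\eta_t\le\alpha_t/(1-\bar\beta)^2$ and $\eta_t=\beta_{1t}(\tilde\alpha_t+\eta_{t+1})$. Substituting the recursion for $m_t$ into $z_{t+1}=x_t-(\tilde\alpha_t+\eta_{t+1})P_tm_t$ gives (5). The norm bounds follow from Lemma 1. ∎

Since $d_t=\nabla_t+\zeta_t-u_t$, we can rewrite (5) as

$$z_{t+1}-z_t=-w_tP_t\nabla_t+w_tP_tu_t-w_tP_{t-1}\zeta_t+(P_{t-1}-P_t)(w_t\zeta_t+\eta_tm_{t-1}).\tag{6}$$

**Lemma 3.** *If $t\ge2$ and $r_{t-1},r_t\le\frac12$, then $\|P_tu_t\|\le Cr_t$ and $\|P_t\nabla_t\|+\|P_t\nabla_{t+1}\|\le C$.*

*Proof.* If $\|g_{t-1}\|\le2$, then $\|u_t\|\le(3+Y)r_t$. Otherwise $\|d_{t-1}\|\ge(\|g_{t-1}\|-1)/2\ge\|g_{t-1}\|/4$, so

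$$|\gamma_t|t^{-a}=\frac{\|u_t\|}{\|d_{t-1}\|}\le\frac{4r_t(1+Y+\|g_{t-1}\|)}{\|g_{t-1}\|}\le(6+2Y)r_t.$$

As $\|P_td_{t-1}\|\le C$, the first claim holds in both cases. The second follows from $\nabla_t=d_t+u_t-\zeta_t$ and $\|\nabla_{t+1}-\nabla_t\|\le C$. ∎

**Lemma 4.** *Under A3.4, the five formulae are a.s. well defined. There are adapted $\rho_t\ge0$ with*

$$\|u_t\|\le G_t\rho_t\|g_t\|,\qquad \mathbb E\rho_t^s\le Ct^{-as}\quad(0<s<q).$$

*For HS, DY and HZ, the moment bound holds with $\mathbb E_{t-1}$ in place of $\mathbb E$. For FR and PRP, $\rho_t$ is $\mathcal F_{t-1}$-measurable and $\|u_t\|\le\rho_t\|g_t\|$.*

*Proof.* Almost surely $d_1=g_1\ne0$. Given $d_{t-1}\neq0$, the vector $g_t$ a.s. avoids the line spanned by $d_{t-1}$ and the hyperplane $\langle d_{t-1},y_t\rangle=0$. By induction, all $g_t$, all $d_t$ and all denominators are non-zero. Put $\rho_1=0$.

*HS, DY and HZ.* Let $X_t=\|d_{t-1}\|/|\langle d_{t-1},y_t\rangle|$. The event $X_t\ge\ell$ confines $\zeta_t$ to a slab of width $2/\ell$ within the ball of radius $\sigma$. Hence $\mathbb P_{t-1}(X_t\ge\ell)\le C/\ell$, and $\mathbb E_{t-1}X_t^s\le C$ for $s<1$. By Cauchy–Schwarz, $t^a\|u_t\|/\|g_t\|$ is at most

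$$YX_t\ \ \text{(HS)},\qquad \|g_t\|X_t\ \ \text{(DY)},\qquad YX_t+\lambda Y^2X_t^2\ \ \text{(HZ)}.$$

Take $\rho_t=Ct^{-a}X_t$ for HS and DY, and $\rho_t=Ct^{-a}(X_t+X_t^2)$ for HZ.

*FR and PRP.* Let $U_t=1+Y/\|g_t\|$. Since $\mathbb P_{t-1}(\|g_t\|\le\delta)\le C\delta^n$, we have $\mathbb E_{t-1}U_t^s\le C$ for $s<n$. Both formulae satisfy $|\gamma_{t+1}|\le U_t\|g_{t+1}\|/\|g_t\|$. Therefore $\|u_t\|\le\rho_t\|g_t\|$ holds inductively for

$$\rho_{t+1}=\phi_t(1+\rho_t),\qquad \phi_t=(t+1)^{-a}U_t.\tag{7}$$

As $\rho_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\rho_{t+1}^s\le C(t+1)^{-as}(1+\mathbb E\rho_t^s)$. The prefactor tends to zero, so $\mathbb E\rho_t^s$ is bounded. The same inequality then gives the claimed decay. ∎

The next lemma is a form of the Burkholder–Rosenthal inequality [16].

**Lemma 5.** *Let $k\ge1$, and let $\xi_t\ge0$ be adapted with $\mathbb E_{t-1}(\xi_t+\xi_t^k)\le p_t$. Then $\|\sum_{t\le T}\xi_t\|_{L^k}\le C(1+\|\sum_{t\le T}p_t\|_{L^k})$.*

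*Proof.* We may assume that the right side is finite, so that $S_t=\sum_{j\le t}\xi_j\in L^k$. Sum the inequalities $S_t^k-S_{t-1}^k\le C(\xi_tS_{t-1}^{k-1}+\xi_t^k)$, condition each term on $\mathcal F_{t-1}$, and apply Hölder's inequality:

$$\mathbb ES_T^k\le C\,\mathbb E\Big[(1+S_T^{k-1})\sum_{t\le T}p_t\Big]\le C\big(1+\|S_T\|_{L^k}^{k-1}\big)\Big\|\sum_{t\le T}p_t\Big\|_{L^k}.$$

If $\|S_T\|_{L^k}\ge1$, divide by $\|S_T\|_{L^k}^{k-1}$. Otherwise there is nothing to prove. ∎

## Appendix B. Proof of Theorem 3.1

Call $t$ *regular* if $t\ge3$ and $r_{t-2},r_{t-1},r_t\le\frac12$. An index with $r_t>\frac12$ affects only the steps $t,t+1,t+2$. Since $\alpha_t$ is non-increasing,

$$\sum_{t\le T,\ t\text{ irregular}}\alpha_t\le2\bar\alpha+12N_T.\tag{8}$$

**The noise.** Let $\chi_t$ be the indicator of $\{t\ge3,\ r_{t-2}\le\frac12,\ r_{t-1}\le\frac12\}$, which is $\mathcal F_{t-1}$-measurable. Put $\mu_t=-\chi_tw_t\langle P_{t-1}\nabla_t,\zeta_t\rangle$. Then $\mathbb E_{t-1}\mu_t=0$, and Lemma 3 at time $t-1$ gives $|\mu_t|\le C_0\alpha_t$.

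By Hoeffding's lemma, $\exp(\sum_{t\le T}\mu_t-C_0^2A_T/2)$ is a supermartingale. Ville's maximal inequality shows that

$$Z=\sup_{T\ge0}\Big(\sum_{t\le T}\mu_t-\tfrac12C_0^2A_T\Big)\ge0\tag{9}$$

satisfies $\mathbb P(Z\ge z)\le e^{-z}$.

**One step.** Fix $T$ and let $t\le T$. Smoothness and Lemma 2 give

$$f(z_{t+1})-f(z_t)\le\langle\nabla_t,z_{t+1}-z_t\rangle+C\alpha_t^2.$$

If $t$ is irregular, the inner product is at most $CG_T\alpha_t$. Enlarging $C$, it is at most $\mu_t+CG_T\alpha_t$.

If $t$ is regular, we use (6), whose third term contributes $\mu_t$. For the second term, Lemma 3 and $\|u_t\|\le CG_Tr_t$ give

$$\langle\nabla_t,P_tu_t\rangle\le\tfrac12\langle\nabla_t,P_t\nabla_t\rangle+\tfrac12\langle u_t,P_tu_t\rangle\le\tfrac12\langle\nabla_t,P_t\nabla_t\rangle+CG_Tr_t^2.$$

By Lemmas 1 and 3, the fourth term contributes

$$\sum_i\frac{\nabla_{t,i}}{h_{t,i}}\cdot\frac{w_t\zeta_{t,i}+\eta_tm_{t-1,i}}{h_{t-1,i}}\cdot(h_{t,i}-h_{t-1,i})\le C\sum_i(h_{t,i}-h_{t-1,i}).$$

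At regular steps $\|d_t\|\le CG_T$. By the last claim of Lemma 1, for each $i$ the intervals $(h_{t-1,i},h_{t,i}]$ with regular $t\le T$ are disjoint subsets of $[0,CG_T]$. These contributions therefore sum to at most $CG_T$, however large the directions at irregular steps are.

**Summation.** Let $\Lambda_T=Z+A_T+G_T(1+N_T)$. For every $0\le T'\le T$, the preceding bounds together with (8) and (9) yield

$$f(z_{T'+1})-\inf f+c\sum_{t\le T',\ t\text{ regular}}\alpha_t\langle\nabla_t,P_t\nabla_t\rangle\le C\Lambda_T.\tag{10}$$

We have $\|\nabla f(z)\|^2\le2L(f(z)-\inf f)$ and $\|\nabla_t-\nabla f(z_t)\|\le C$. Hence $G_T^2\le C\Lambda_T$. Young's inequality then gives $G_T^2\le CB_T$ and $\Lambda_T\le CB_T$.

Lemma 1 also gives $h_{T,i}\le C+\max_{t\le T}\|d_t\|\le CG_TM_T$. By (10), the regular steps contribute at most $CG_TM_T\Lambda_T$ to $\sum_{t\le T}\alpha_t\|\nabla_t\|^2$. By (8), the other steps contribute at most $CG_T^2(1+N_T)\le CG_T\Lambda_T$. This proves (2). ∎

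## Appendix C. Proof of Theorem 3.2

We first bound the moments of $B_T$ for a general schedule.

**Lemma 6.** *Assume A3.1–A3.4. Let $0<s<\min\{q,2\}$ and $\Sigma_T=\sum_{t\le T}\alpha_tt^{-as}$. For every $k\ge1$,*

$$\|B_T\|_{L^k}\le C(1+A_T+\Sigma_T^p),$$

*where $p=2$ for FR and PRP, and $p=2/(1-s)$ for HS, DY and HZ.*

*Proof.* *HS, DY and HZ.* Here $s<1$. Since $G_t$ is $\mathcal F_{t-1}$-measurable, Lemma 4 gives $\mathbb E_{t-1}\min\{1,r_t^2\}\le CG_t^st^{-as}$. Lemma 5 and Theorem 3.1 imply

$$\|N_T\|_{L^k}\le C\big(1+\Sigma_T\|G_T\|_{L^k}^s\big),\qquad \|G_T\|_{L^k}\le C\big(1+\sqrt{A_T}+\|N_T\|_{L^k}\big).$$

These norms are finite because $N_T\le\bar\alpha T$. Young's inequality gives $\|N_T\|_{L^k}\le C(1+\sqrt{A_T}+\Sigma_T^{1/(1-s)})$.

*FR and PRP.* Let $\psi_t=\ln(1+\rho_t^2)$. We claim that

$$\tfrac14\min\{1,\rho_t^2\}\le\psi_t-\psi_{t+1}+2\ln(1+2\phi_t^2).\tag{11}$$

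If $\phi_t\le\frac12$, then (7) gives $1+\rho_{t+1}^2\le(1+2\phi_t^2)(1+\rho_t^2/2)$. The claim follows from

$$\ln(1+x)-\ln(1+x/2)\ge\frac{x}{2(1+x)}\ge\tfrac14\min\{1,x\}.$$

If $\phi_t>\frac12$, it follows from $1+\rho_{t+1}^2\le(1+2\phi_t^2)(1+\rho_t^2)$ and $\ln(1+2\phi_t^2)>\frac14$.

Since $\psi_1=0$, $\psi_t\ge0$ and $\alpha_t$ is non-increasing, $\sum_{t\le T}\alpha_t(\psi_t-\psi_{t+1})\le0$. As $r_t\le\rho_t$, (11) gives

$$N_T\le8\sum_{t\le T}\alpha_t\ln(1+2\phi_t^2).$$

For every $k\ge1$ we have $\ln^k(1+2\phi^2)\le C\phi^s$, and $\mathbb E_{t-1}\phi_t^s\le Ct^{-as}$. Lemma 5 now gives $\|N_T\|_{L^k}\le C(1+\Sigma_T)$.

In both cases, applying the bound with $2k$ in place of $k$ proves the lemma. ∎

Now take the parameters of Theorem 3.2. If $q\le1$, then $\vartheta>0$ implies $aq+b>1+b-q(1-b)\ge1$, so $\Sigma_T$ is bounded for $s$ near $q$. If $q=n$, then $\Sigma_T\le CT^{(2-s)/4}$ for every $s<2$. In both cases

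$$\|B_T\|_{L^k}\le T^{o(1)}\quad\text{for every }k\ge1.\tag{12}$$

Let $\rho_T^*=1+\max_{t\le T}\rho_t$, so that $M_T\le G_T\rho_T^*$. Put $V_T=\rho_T^*/T^{1-b}$. The two bounds in (2) give

$$\frac1T\sum_{t\le T}\|\nabla_t\|^2\le CB_T^2\min\{1,V_T\}.\tag{13}$$

**Almost sure bound.** By (12), Markov's inequality and the Borel–Cantelli lemma, $B_T\le T^{o(1)}$ a.s. Also $\mathbb P(\rho_t>t^{1/q-a+\nu})\le Ct^{-s(1/q+\nu)}$, which is summable for $s$ near $q$. Hence

$$\rho_T^*\le T^{\kappa+o(1)}\quad\text{a.s.}\tag{14}$$

This step uses only Lemma 4, so (14) holds for any sign of $\vartheta$. Inserting both bounds into (13) proves the first claim.

**Bound in expectation.** For $s<q$,

$$\mathbb EV_T^s\le CT^{-s(1-b)}\Big(1+\sum_{t\le T}t^{-as}\Big)\le T^{(1-as)_+-s(1-b)+o(1)}.$$

By Hölder's inequality and (12), the expectation of (13) is at most $T^{o(1)}\|\min\{1,V_T\}\|_{L^p}$ for every $p>1$. If $q>1$, take $p=s$ and let $s\uparrow q$, which gives the exponent $\vartheta$. If $q\le1$, use $\|\min\{1,V_T\}\|_{L^p}\le(\mathbb EV_T^s)^{1/p}$ and let $p\downarrow1$ and $s\uparrow q$, which gives $q\vartheta$. ∎

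## Appendix D. Proof of Theorem 3.3

On problem (3), the conditional density of $g_t$ is a positive constant on the ball $\|g\|\le3$. Lemma 4 gives $\|u_t\|\le10\rho_t$. We write $h_t=h_{t,1}$.

**Lemma 7.** *There are $t_0,\ell_0$ and events $\Omega_t\in\mathcal F_{t-2}$ with $\mathbb P(\Omega_t^c)\le Ct^{-a}$ such that, for $t\ge t_0$ and $\ell\ge\ell_0$,*

$$\mathbb P_{t-2}\big(|u_{t,1}|\ge\ell t^{-a}\big)\ge c\ell^{-q}\quad\text{on }\Omega_t.$$

*For HS, DY and HZ, $\Omega_t$ is the whole space and the bound also holds for $t=2$.*

*Proof.* *FR and PRP.* Take $\Omega_t=\{\rho_{t-1}\le\frac14\}$, which has the required measurability and probability by Lemma 4. For $\delta\le\frac12$, the event

$$\|g_{t-1}-\delta e_1\|\le\delta/4,\qquad 2\le\|g_t\|\le3$$

has conditional probability at least $c\delta^n$. On its intersection with $\Omega_t$, we have $\|u_{t-1}\|\le5\delta/16$, and hence $d_{t-1,1}\ge7\delta/16$. Both numerators $\|g_t\|^2$ and $\langle g_t,y_t\rangle$ are at least $2$, so $\gamma_t\ge\delta^{-2}$. Thus $t^a|u_{t,1}|\ge7/(16\delta)$. Take $\delta=7/(16\ell)$.

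*HS, DY and HZ.* Consider the event

$$\|g_{t-1}-e_1\|\le0.01,\qquad \|u_{t-1}\|\le0.01.$$

By the conditional bound in Lemma 4, its $\mathbb P_{t-2}$-probability is at least $c$ for all large $t$. The same holds for $t=2$, because $u_1=0$. On this event, $\hat d=d_{t-1}/\|d_{t-1}\|$ satisfies $\|\hat d-e_1\|\le0.04$ and $\|g_{t-1}-\hat d\|\le0.05$.

Write $y_t=\tau\hat d+y^\perp$ with $y^\perp\perp\hat d$. For $\delta\le0.1$, the conditions

$$0<\tau\le\delta,\qquad 1\le\|y^\perp\|\le\tfrac32$$

describe a set of values of $g_t$ of volume $c\delta$ inside the ball of radius $3$. They therefore hold with $\mathbb P_{t-1}$-probability at least $c\delta$. When they hold,

$$\|y_t\|\ge1,\qquad 0.95\le\langle g_t,y_t\rangle\le5,\qquad \|g_t\|\ge\langle g_t,\hat d\rangle\ge0.95.$$

Now $t^au_t=\Gamma\hat d$, where for HS, DY and HZ respectively $\Gamma$ equals

$$\frac{\langle g_t,y_t\rangle}\tau,\qquad \frac{\|g_t\|^2}\tau,\qquad \frac{\langle g_t,y_t\rangle}\tau-\lambda\frac{\|y_t\|^2\langle g_t,\hat d\rangle}{\tau^2}.$$

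For small $\delta$, this gives $t^a|u_{t,1}|\ge c\delta^{-1/q}$. Take $\delta$ to be a small multiple of $\ell^{-q}$. ∎

**Growth of the running maximum.** We show that

$$h_t\ge t^{\kappa-o(1)}\quad\text{a.s.}\tag{15}$$

This is trivial if $\kappa=0$. Otherwise fix $\nu\in(0,\kappa)$, let $J=2^j$ be large, and consider the $J/2$ even times in $(J,2J]$. Apply Lemma 7 with $\ell=J^{1/q-\nu}$. Write $S_t=\{|u_{t,1}|\ge\ell t^{-a}\}$ and $\pi=c\ell^{-q}$.

By successive conditioning, the product $\prod_t\mathbf 1_{S_t^c}(1-\pi)^{-\mathbf 1_{\Omega_t}}$ over these times has expectation at most one. So the probability that at least $J/4$ of the $\Omega_t$ occur while no $S_t$ occurs is at most $(1-\pi)^{J/4}\le\exp(-cJ^{q\nu})$. By Markov's inequality, the probability that fewer than $J/4$ of the $\Omega_t$ occur is at most $CJ^{-a}$.

Both bounds are summable in $j$. Thus a.s. every late block contains a time with $|u_{t,1}|\ge2^{-a}J^{\kappa-\nu}$. Since $h_t\ge\sqrt{1-\beta_2}\,(|u_{t,1}|-5)$ and $h_t$ is non-decreasing, (15) follows.

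**The error terms.** Define the accumulated gradient drift and the deviation from it by

$$D_t=\sum_{j<t}\frac{w_j|\varphi'(x_{j,1})|}{h_j},\qquad R_T=1+\max_{t\le T}|x_{t,1}-D_t|.$$

Since $\varphi'<0$, equation (6) shows that $x_{t,1}-D_t$ differs by $O(1)$ from the sum over $j<t$ of

$$-\frac{w_j\zeta_{j,1}}{h_{j-1}}+\Big(\frac1{h_{j-1}}-\frac1{h_j}\Big)(w_j\zeta_{j,1}+\eta_jm_{j-1,1})+\frac{w_ju_{j,1}}{h_j}.$$

The first terms are martingale differences bounded by $C\alpha_j$. The argument for (9), applied with both signs, shows that their partial sums are $O(\ln T)$ a.s. If $\vartheta<0$, then $\kappa>0$. In that case their conditional variances are a.s. summable by (15), so the series converges a.s.

The second terms are bounded in absolute value by $C\alpha_j(1-h_{j-1}/h_j)\le C\alpha_j\ln(h_j/h_{j-1})$. By (14) and Lemma 1, $h_t$ grows at most polynomially a.s. The block $(2^l,2^{l+1}]$ therefore contributes $O(l2^{-lb})$, and the series converges absolutely.

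For the third terms, Lemma 1 gives $|u_{j,1}|/h_j\le(|d_{j,1}|+5)/h_j\le C$. Let $0<s\le1$ with $s<q$. By (15), a.s. for all large $j$ these terms are bounded in absolute value by

$$\xi_j=C\alpha_j\big(\rho_jj^{\nu-\kappa}\big)^s,\qquad\text{where }\ \mathbb E\xi_j\le Cj^{-b-s(a+\kappa-\nu)}.$$

- If $q\le1$, use $a+\kappa\ge1/q$. The expectations are summable for $s$ near $q$ and small $\nu$, so the series converges a.s.
- If $q=n$, take $s=1$, so that $\mathbb E\xi_j\le Cj^{\vartheta-a-1+\nu}$. For $\vartheta<a$ the series again converges a.s. For $\vartheta\ge a$, the sum $\sum_j\xi_jj^{a-\vartheta-2\nu}$ is a.s. finite, whence $\sum_{j\le T}\xi_j=O(T^{\vartheta-a+2\nu})$. Here $\vartheta-a\le\vartheta/2$, because $\vartheta\le\frac12\le2a$.

Consequently $R_T\le T^{\vartheta_+/2+o(1)}$ a.s., and $R_T$ is a.s. bounded if $\vartheta<0$.

**Proof of parts 1 and 2.** Suppose that $j\le T$ and $D_j\ge2R_T$. Then $|x_{j,1}|\ge D_j/2$. Since $|\tau\varphi'(\tau)|\le1$, we get $D_j|\varphi'(x_{j,1})|\le2$, and hence $D_{j+1}^2-D_j^2\le C\alpha_j/h_j$. The sequence $D_j$ is increasing with bounded increments, so

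$$\max_{t\le T}x_{t,1}^2\le2R_T^2+2D_T^2\le CR_T^2+C\sum_{j\le T}\frac{\alpha_j}{h_j}.$$

By (15), the right side is a.s. at most $T^{\vartheta+o(1)}$ if $\vartheta\ge0$, and a.s. bounded if $\vartheta<0$. Both almost sure claims now follow from

$$\|\nabla_t\|=\frac1{(3+|x_{t,1}|)\ln^2(3+|x_{t,1}|)}.$$

For $\vartheta\ge0$ and each $\nu>0$, it follows that $\mathbb P(\min_{t\le T}\|\nabla_t\|^2\ge T^{-\vartheta-\nu})\to1$. This gives the bound in expectation.

**Proof of part 3.** By Lemma 7 with $t=2$, the event $E=\{|u_{2,1}|\ge T^{1-b}+5\}\in\mathcal F_2$ has probability at least $cT^{-(1-b)/2}$. On $E$, we have $h_t\ge cT^{1-b}$ for all $t\ge2$.

Use $|m_{t,1}|\le\sum_{j\le t}\bar\beta^{t-j}|d_{j,1}|$ and the monotonicity of $\alpha_t/h_t$. On $E$ this gives

$$\max_{t\le T}|x_{t,1}|\le C\sum_{j\le T}\frac{\alpha_j|d_{j,1}|}{h_j}\le C+C\sum_{j=3}^T\alpha_j\big(T^{b-1}+\min\{1,\rho_j\}\big).$$

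Since $\vartheta>0$, we have $a>\frac32$. Lemma 4 with $s=\frac13$ gives $\mathbb E_2\min\{1,\rho_j\}\le Cj^{-a/3}$, and $b+a/3>1$. The right side therefore has $\mathcal F_2$-conditional expectation at most $C$. By Markov's inequality, given $E$ we have $\min_{t\le T}\|\nabla_t\|\ge c$ with probability at least $\frac12$. Multiplying by $\mathbb P(E)$ completes the proof. ∎

## Appendix E. Proof of Corollary 3.1

Suppose first that $|\gamma_t|\le\bar\gamma$. We have $\|d_{t-1}\|\le(1+r_{t-1})(1+\|g_{t-1}\|)$ and $1+\|g_{t-1}\|\le(1+Y)(1+\|g_t\|)$. Hence

$$r_t\le\bar\gamma(1+Y)t^{-a}(1+r_{t-1}),$$

and so $r_t\le Ct^{-a}$. Thus $M_T\le C$. Since $4a>1$, Cauchy–Schwarz gives $N_T\le C\sum_{t\le T}\alpha_tt^{-2a}\le C\sqrt{\bar A}$. Theorem 3.1 bounds the sum in (4) by $C(1+Z)^{3/2}$, which has all moments.

For the five formulae, choose $s_0<\min\{q,2\}$ with $as_0>\frac12$. Then $\sum_{t\le T}\alpha_tt^{-as_0}\le C\sqrt{\bar A}$, so Lemma 6 bounds every moment of $B_T$ by a constant. Choose $s_1\in(\max\{s,1/a\},q)$. By Lemma 4,

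$$\mathbb E(\rho_T^*)^{s_1}\le C\Big(1+\sum_{t\ge1}t^{-as_1}\Big)\le C.$$

Theorem 3.1 bounds the sum in (4) by $CB_T^2\rho_T^*$. Hölder's inequality now proves (4).

When $q>1$, taking $s=1$ in (4) gives $\min_{t\le T}\mathbb E\|\nabla_t\|^2\le C/\sum_{t\le T}\alpha_t$. The first two schedules are square summable, which yields their rates. For a constant learning rate, apply this bound at $T'=\min\{T,\lceil\alpha^{-2}\rceil\}$. Then $A_{T'}\le1+\bar\alpha^2$ and $1/(\alpha T')\le1/(\alpha T)+\alpha$. The bounds in probability follow in the same way from (4) and Markov's inequality. ∎
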